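# On the existence of efficient solutions to vector optimization problems with non-compact image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solutions of vector optimization problems whose values are minimal in the strong or the weak closure of the image. The admissible set is sequentially compact. The objective is norm bounded and satisfies one half of the $\Lambda_\tau$-lower semicontinuity condition of Kogut, Manzo and Nechay. It takes values in a Banach space $Y$ ordered by a closed convex pointed cone $\Lambda\ne\{0\}$. For the weak closure, we find necessary and sufficient conditions on $(Y,\Lambda)$ for all such problems to be solvable, provided that $Y$ contains no copy of $\ell^1$, or $Y$ has the Radon–Nikodým property, or $\Lambda$ has a bounded base. An example shows that this proviso cannot be dropped. For every cone, it is necessary that $Y$ have the point of continuity property or contain no copy of $\ell^1$.

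## Introduction

This paper deals with the solvability of vector optimization problems in a real Banach space $Y$ ordered by a closed convex pointed cone $\Lambda\neq\{0\}$, whose interior may be empty. Let $\tau$ be the strong or the weak topology of $Y$. Kogut, Manzo and Nechay [12] call an admissible point $\Lambda_\tau$-efficient if its value is minimal in the $\tau$-closure of the image. Their main result [12, Theorems 2 and 3] asserts that such points exist for $\Lambda_\tau$-lower semicontinuous mappings on compact sets, and for weakly $\Lambda_\tau$-lower semicontinuous mappings on bounded weakly closed subsets of reflexive spaces. The cone is assumed to have the Daniell property (D-property).

The scope of that result depends on a convention about infinite cluster points. Read literally, the convention reduces the result to the case of a relatively $\tau$-compact image. If cluster points are taken in $Y$, the result needs additional hypotheses (Remark 1 and Example 2). Our aim is to prove existence for non-compact images and to find out which hypotheses cannot be avoided.

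The classical theory [1, 9, 14] provides minimal points of a given set. More recent existence results treat finitely many criteria [11] or cone sequentially compact sets [10]. For the weak topology something else is required, namely a minimal point of the weak closure that is the limit of a *sequence* of values. If $Y$ contains no copy of $\ell^1$, it suffices to combine the classical arguments with a theorem of Bourgain, Fremlin and Talagrand [2]. We know of no earlier treatment of the other case.

We consider norm bounded mappings on sequentially compact spaces and keep only one of the two clauses in the semicontinuity condition of [12]. We show that if all such problems have $\Lambda_w$-efficient solutions, then:

1. bounded decreasing sequences converge weakly;
2. every bounded subset of $\Lambda$ with $0$ in its weak closure contains a weakly null sequence;
3. $Y$ has the point of continuity property or contains no copy of $\ell^1$.

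These conditions are also sufficient if $Y$ contains no copy of $\ell^1$, or $Y$ has the Radon–Nikodým property, or $\Lambda$ has a bounded base. The main new steps are the last two sufficiency statements and the necessity of condition 3. Outside these three classes the conditions need not suffice (Example 3), and we do not obtain a characterization there. Our existence theorem also contains the result of [12] in its literal reading, without the D-property and without reflexivity.

Section 1 collects notation and known facts, and Section 2 states the problem. In Section 3 we discuss semicontinuity. Section 4 produces minimal points that are limits of sequences, and Section 5 constructs problems without solutions. The main theorems are in Section 6.

## 1 Notation and preliminary facts

The space $Y$ and the cone $\Lambda$ are as above, and $d$ is a fixed element of $\Lambda\setminus\{0\}$. We write $y\preceq z$ if $z-y\in\Lambda$. The set of minimal points of $A\subset Y$ is $\operatorname{Min}A$, and $\Lambda^*=\{\varphi\in Y^*:\varphi\ge0\text{ on }\Lambda\}$. A *section* of $A$ is a non-empty set $A\cap(y-\Lambda)$. "Bounded" means norm bounded, and "decreasing" means $y_{k+1}\preceq y_k$.

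For $\tau\in\{s,w\}$, $\operatorname{cl}_\tau A$ is the $\tau$-closure of $A$, and $\operatorname{seq}_\tau A$ is the set of $\tau$-limits of sequences in $A$. The index $s$ is often omitted, and $\rightharpoonup$ denotes weak convergence.

**Definition 1.** We consider the following conditions on the cone.

- $(\mathrm M_\tau)$: every bounded decreasing sequence is $\tau$-convergent.
- (FU): if $P\subset\Lambda$ is bounded and $0\in\operatorname{cl}_wP$, then $0\in\operatorname{seq}_wP$.

Condition $(\mathrm M_s)$ is the usual full regularity, and (FU) is a Fréchet–Urysohn condition at the vertex. The cone has a *bounded base* if some $\varphi\in Y^*$ satisfies $\|p\|\le\varphi(p)$ on $\Lambda$. This inequality implies $(\mathrm M_s)$ and (FU). The *D-property* for $\tau$ means that decreasing sequences with a lower bound are $\tau$-convergent.

The space $Y$ has the *point of continuity property* (PCP) if every non-empty bounded subset has non-empty relatively weakly open subsets of arbitrarily small diameter. The Radon–Nikodým property (RNP) implies the PCP. We use three known results.

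**(F1)** (Eberlein–Šmulian and Kaplansky; see [7].) A set is relatively weakly compact if and only if every sequence in it has a weakly convergent subsequence. Every point of $\operatorname{cl}_wA$ lies in the weak closure of a countable subset of $A$.

**(F2)** (Rosenthal [16, 17]; Bourgain–Fremlin–Talagrand [2].) If a bounded set $A$ contains no sequence equivalent to the unit basis of $\ell^1$, then $\operatorname{cl}_wA=\operatorname{seq}_wA$. The non-separable case reduces to the separable one by (F1).

**(F3)** (Phelps [15].) If $Y$ has the RNP and $E\subset Y$ is non-empty and bounded, then for a dense set of $g\in Y^*$ the diameter of $\{y\in E:g(y)<\inf_Eg+\beta\}$ tends to $0$ as $\beta\downarrow0$. This is Phelps' theorem applied to $\overline{\operatorname{conv}}\,E$.

We also need two elementary observations.

**(F4)** A decreasing sequence that is not $\tau$-convergent has a subsequence without $\tau$-convergent subsequences. Indeed, $\Lambda$ is $\tau$-closed, so every convergent subsequence tends to the greatest lower bound of the whole sequence.

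**(F5)** If $\{e_n\}$ is bounded, then every weak neighbourhood of $0$ contains differences $e_n-e_m$ with $n>m$ and $m$ arbitrarily large. This follows from the Bolzano–Weierstrass theorem, applied to finitely many functionals.

Finally, put $\rho(b,c)=\operatorname{dist}(c-b,\Lambda)$. Then $\rho(b,c)=0$ exactly when $b\preceq c$. The function $\rho$ is convex and continuous, hence weakly lower semicontinuous. For $\varphi\in\Lambda^*$ we have
$$\rho(b,c)\le\|b-c\|,\qquad \rho(a,c)\le\rho(a,b)+\rho(b,c),\qquad \varphi(b)\le\varphi(c)+\|\varphi\|\rho(b,c).\tag{1}$$

## 2 Setting of the vector optimization problem

Let $X_\partial$ be a non-empty sequentially compact topological space. Examples are the compact subsets of a Banach space, and the bounded weakly closed subsets of a reflexive space with the weak topology. Given $F:X_\partial\to Y$, we consider the minimization of $F$ over $X_\partial$ with respect to $\Lambda$. Put
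$$\mathcal E_\tau(F)=\operatorname{Min}\operatorname{cl}_\tau F(X_\partial).$$

**Definition 2** ([12]). A point $x\in X_\partial$ is a *$\Lambda_\tau$-efficient solution* if $F(x)\in\mathcal E_\tau(F)$. The set of these points is denoted by $\operatorname{Sol}_\tau(X_\partial;F;\Lambda)$.

Every $\Lambda_w$-efficient solution is $\Lambda_s$-efficient, and every $\Lambda_s$-efficient solution is Pareto efficient.

## 3 $\Lambda_\tau$-lower semicontinuity and a weaker property

Let $L_\tau(F,x)$ be the set of all $\tau$-limits in $Y$ of sequences $\{F(x_k)\}$ with $x_k\to x$ in $X_\partial$.

**Definition 3.** The mapping $F$ is *$\Lambda_\tau$-lower semicontinuous* ($\Lambda_\tau$-lsc) if, for every $x\in X_\partial$:

- (L1) $L_\tau(F,x)\cap\mathcal E_\tau(F)\ne\emptyset$ implies $F(x)\in\mathcal E_\tau(F)$;
- (L2) $L_\tau(F,x)\cap\mathcal E_\tau(F)=\emptyset$ implies $F(x)\in\operatorname{Min}\operatorname{cl}_\tau L_\tau(F,x)$.

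We call $F$ *efficiently $\tau$-closed* if it satisfies (L1) for every $x$.

**Remark 1.** Conditions (L1) and (L2) restate Definitions 3, 10 and 11 of [12], with cluster points taken in $Y$. In [12], the element $-\infty$ is also added to the cluster set of a sequence when the closure of that set has no minimal point.

Taken literally, this rule applies to every sequence without cluster points, and it then acts as a compactness assumption. Suppose that $F$ is semicontinuous in this literal sense and that there is no solution. Then the second clause applies at every $x$, and it excludes $-\infty$ from $L_\tau(F,x)$. Hence every sequence in $F(X_\partial)$ has a $\tau$-convergent subsequence.

The literal rule also excludes some ordinary lower semicontinuous real functions, such as $F(0)=0$, $F(1)=-1$, $F(x)=1/x$ on $(0,1)$. For this reason we use Definition 3, and all our counterexamples refer to it. Condition (L1) holds under either reading.

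**Remark 2.** Suppose that $\operatorname{epi}F=\{(x,y):F(x)\preceq y\}$ is sequentially closed in $X_\partial\times(Y,\tau)$. Then $F(x)\preceq\xi$ for all $\xi\in L_\tau(F,x)$, with equality if $\xi\in\mathcal E_\tau(F)$. So $F$ is efficiently $\tau$-closed.

**Example 1.** The real function given by $F(x)=x$ on $[0,1)$ and $F(1)=2$ satisfies (L1) but not (L2).

The next lemma is our source of counterexamples.

**Lemma 1.** *Let $\{a_n\}\subset Y$ have no $\tau$-convergent subsequence, and suppose that no term is minimal in $\operatorname{cl}_\tau\{a_n:n\in\mathbb N\}$. On $X_\partial=\{0\}\cup\{1/n:n\in\mathbb N\}$ put $F(1/n)=a_n$ and $F(0)=a_1$. Then $F$ is $\Lambda_\tau$-lsc and has no $\Lambda_\tau$-efficient solution.*

*Proof.* If $x_k\to x$ and $\{F(x_k)\}$ is $\tau$-convergent, then $x_k=x$ for large $k$. So $L_\tau(F,x)=\{F(x)\}$, and this set misses $\mathcal E_\tau(F)$. ∎

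**Example 2.** Let $Y=\ell^2$ with its natural cone, which has the D-property, and let $a_n=\sqrt n\,e_n$. For $g_1,\dots,g_r\in\ell^2$ we have $\liminf_n n\sum_i g_i(n)^2=0$. Hence $0$ lies in the weak closure of $\{a_n\}$. Lemma 1 gives a non-negative $\Lambda_w$-lsc mapping without $\Lambda_w$-efficient solutions. Thus, for $\tau=w$, a lower bound cannot replace norm boundedness.

## 4 Minimal points that are limits of sequences

**Definition 4.** A set $A\subset Y$ is *$\tau$-accessible* if $\operatorname{seq}_\tau A\cap\operatorname{Min}\operatorname{cl}_\tau A\neq\emptyset$.

We first record what follows from the classical argument (compare [1, 9, 14]).

**Proposition 1.** *Suppose that all decreasing sequences in some section $B$ of $\operatorname{cl}_\tau A$ are $\tau$-convergent. If $\tau=w$, suppose also that $A$ is bounded and contains no sequence equivalent to the unit basis of $\ell^1$. Then $A$ is $\tau$-accessible.*

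*Proof.* A non-empty chain $\Gamma\subset B$ has a coinitial subset $\Gamma'$ that is well ordered by $\succeq$. Every sequence in $\Gamma'$ has a decreasing subsequence, so $\operatorname{cl}_\tau\Gamma'$ is $\tau$-compact (by (F1) if $\tau=w$). The nested non-empty closed sets $\operatorname{cl}_\tau\Gamma'\cap(y-\Lambda)$, $y\in\Gamma$, therefore have a common point. This point is a lower bound of $\Gamma$ in $B$.

By Zorn's lemma $B$ has a minimal point, which is also minimal in $\operatorname{cl}_\tau A$. Finally, $\operatorname{cl}_\tau A=\operatorname{seq}_\tau A$ (by (F2) if $\tau=w$). ∎

In the rest of this section, $\operatorname{seq}_wA$ may be smaller than $\operatorname{cl}_wA$.

**Proposition 2.** *Let $Y$ have the PCP and let $\Lambda$ have a bounded base. Then $\operatorname{cl}_sA\cap\operatorname{Min}\operatorname{cl}_wA\ne\emptyset$ for every non-empty bounded set $A$.*

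*Proof.* Let $B=\operatorname{cl}_wA$, and let $\|p\|\le\varphi(p)$ on $\Lambda$. Denote by $\mathcal O$ the family of weakly open sets $O\subset Y$ that meet $B$ and satisfy $O-\Lambda=O$. We claim that for $O\in\mathcal O$ and $\varepsilon>0$ there is $O'\in\mathcal O$ with
$$\operatorname{cl}O'\subset O,\qquad \operatorname{diam}(B\cap O')\le3\varepsilon .$$

Take $y_0\in B\cap O$ and a symmetric weakly open neighbourhood $V$ of $0$ with $y_0+V+V\subset O$. Then $G=y_0+V-\Lambda$ belongs to $\mathcal O$, and $\operatorname{cl}G\subset G+V\subset O$. Put
$$m=\inf_{B\cap G}\varphi,\qquad H=\big((B\cap G)+\Lambda\big)\cap\{\varphi<m+\varepsilon\}.$$
If $y\in B\cap G$, $p\in\Lambda$ and $y+p\in H$, then $\|p\|\le\varphi(p)<\varepsilon$. So $H$ is bounded, and it is non-empty.

By the PCP there is a weakly open set $W\subset\{\varphi<m+\varepsilon\}$ such that $W\cap H$ is non-empty and has diameter less than $\varepsilon$. Then $O'=G\cap(W-\Lambda)$ belongs to $\mathcal O$. For each $y\in B\cap O'$ there is $p\in\Lambda$ with $y+p\in W\cap H$, and $\|p\|<\varepsilon$. This proves the claim.

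Starting from $O_0=Y$, choose $O_n\in\mathcal O$ with $\operatorname{cl}O_{n+1}\subset O_n$ and $\operatorname{diam}(B\cap O_n)\to0$. Each $O_n$ contains a point $a_n\in A$. These points converge in norm to some $b\in B\cap\bigcap_nO_n$. If $y\in B$ and $y\preceq b$, then $y\in B\cap O_n$ for all $n$, so $y=b$. ∎

For cones without a bounded base we need three lemmas.

**Lemma 2.** *Assume $(\mathrm M_w)$.*

*(i) A bounded sequence $\{y_n\}$ converges weakly if $\sum\rho(y_{n+1},y_n)<\infty$ or $\sum\rho(y_n,y_{n+1})<\infty$.*

*(ii) If $\{p_n\},\{q_n\}\subset\Lambda$ are bounded and $p_n+q_n\rightharpoonup0$, then $p_n\rightharpoonup0$.*

*(iii) If $\{y_n\}$ is bounded, $\rho(y_n,b)\to0$ and $\rho(b,y_n)\to0$, then $y_n\rightharpoonup b$.*

*Proof.* By a change of sign, bounded increasing sequences converge weakly too.

(i) In the first case write $y_n-y_{n+1}=p_n+r_n$ with $p_n\in\Lambda$ and $\sum\|r_n\|<\infty$. The partial sums of $\sum p_n$ are bounded and increasing, so they converge weakly. In the second case replace $y_n$ by $-y_n$.

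(ii) Otherwise, after passing to a subsequence, $\psi(p_n)\ge1$ for some $\psi\in Y^*$. By Mazur's theorem there are convex combinations $\tilde p_k$ of the $p_n$ and $\tilde q_k$ of the $q_n$ with $\|\tilde p_k+\tilde q_k\|\le2^{-k}$. The partial sums of $\tilde p_1+\tilde q_1+\tilde p_2+\tilde q_2+\cdots$ are bounded and increasing. Hence $\tilde p_k\rightharpoonup0$, which contradicts $\psi(\tilde p_k)\ge1$.

(iii) Write $y_n-b=p_n+o(1)$ and $b-y_n=q_n+o(1)$ with $p_n,q_n\in\Lambda$, and apply (ii). ∎

Let $C\subset Y$ be non-empty, closed, bounded and convex. We call $b\in C$ *stable* if $y_n\in C$ and $\rho(y_n,b)\to0$ imply $\rho(b,y_n)\to0$. This weakens strict minimality [4, 5], which requires $\|y_n-b\|\to0$. The weakening is needed, since strictly minimal points may fail to exist even in $\ell^2$ [5, Proposition 3.3].

**Lemma 3.** *Assume $(\mathrm M_w)$. For every $c\in C$ and $\delta>0$ there is a stable $b\in C$ with $\rho(b,c)<\delta$.*

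*Proof.* By (1), the sets $U(c,\delta)=\{y\in C:\rho(y,c)<\delta\}$, $\delta>0$, form a base of open neighbourhoods of $c$ for a topology on $C$. We call it the lower topology. It is coarser than the norm topology, and in this proof topological terms refer to it unless the norm is mentioned.

*Step 1: $C$ is a Baire space.* Let $G_1,G_2,\dots$ be open and dense, and let $U(c_0,\delta_0)$ be given. Choose inductively $c_n\in C$ and $0<\delta_n\le2^{-n}$ with
$$\{y\in C:\rho(y,c_n)\le\delta_n\}\subset G_n\cap U(c_{n-1},\delta_{n-1}).$$
By Lemma 2(i), $c_n\rightharpoonup c\in C$. Weak lower semicontinuity gives $\rho(c,c_n)\le\delta_n$ for all $n\geq1$. So $c\in U(c_0,\delta_0)\cap\bigcap_nG_n$.

*Step 2.* For $\varepsilon>0$, let $D_\varepsilon$ be the set of $b\in C$ such that $\sup_{y\in U(b,\eta)}\rho(b,y)<\varepsilon$ for some $\eta>0$. This set is open. Indeed, let the supremum be $\varepsilon'$, and let $b'\in C$ satisfy $\rho(b',b)<\min\{\eta,\varepsilon-\varepsilon'\}$. Then $U(b,\eta)$ is a neighbourhood of $b'$ on which $\rho(b',\cdot)\le\rho(b',b)+\varepsilon'<\varepsilon$.

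*Step 3: $D_\varepsilon$ is dense.* Suppose that $U=U(c,\delta)$ misses $D_\varepsilon$. For $b\in U$ and $k\in\mathbb N$ choose $y(b,k)\in U(b,1/k)$ with $\rho(b,y(b,k))>\varepsilon/2$.

Let $Q\subset C$ be a countable set that contains $c$, is closed under rational convex combinations, and contains $y(b,k)$ for all $b\in Q\cap U$ and all $k$. Its norm closure $C_0$ is convex, so it is a Baire space by Step 1.

The non-empty open subset $U\cap C_0$ of $C_0$ is a countable union of relatively norm open sets of diameter at most $\varepsilon/2$. The closure of one of them, $N$, therefore contains a non-empty open subset $V$ of $C_0$. The set $N\cap V$ is non-empty and relatively norm open, so it contains a point $b\in Q\cap U$. For large $k$, the point $y=y(b,k)$ lies in $V$. Hence there are $z\in N$ with $\rho(z,y)$ arbitrarily small. Since $\rho(b,y)\le\|b-z\|+\rho(z,y)$, we get $\rho(b,y)\le\varepsilon/2$, a contradiction.

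Thus $\bigcap_nD_{1/n}$ is dense, and its points are stable. ∎

By a *lower slice* of $C$ we mean a set
$$S(\varphi,\alpha)=\{y\in C:\varphi(y)<\textstyle\inf_C\varphi+\alpha\},\qquad\varphi\in\Lambda^*,\ \alpha>0.$$
The next lemma gives lower slices with an approximately least element. An order version of dentability was studied for Banach lattices in [8].

**Lemma 4.** *Assume $(\mathrm M_w)$, and let $Y$ have the RNP. For every lower slice $S$ of $C$ and every $\varepsilon>0$ there are a lower slice $S'\subset S$ and a point $b\in S'$ such that $\rho(b,y)<\varepsilon$ for all $y\in S'$.*

*Proof.* Let $S=S(\varphi,\alpha)$ and $m=\inf_C\varphi$, and let $E$ be the set of stable points. By Lemma 3 and (1), $\inf_E\varphi=m$. By (F3) there are $g\in Y^*$ and $0<\beta\le\alpha/2$ such that $|g-\varphi|\le\alpha/8$ on $C$ and the set
$$E_0=\{y\in E:g(y)<\textstyle\inf_Eg+\beta\}$$
has diameter less than $\varepsilon/2$. Pick $b\in E$ with $g(b)<\inf_Eg+\beta/2$. Then $\varphi(b)<m+\alpha/2$. Put
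$$N=(C\setminus S)\cup\{y\in C:\rho(b,y)\ge\varepsilon\}.$$
If $N=\emptyset$, take $S'=S$. Otherwise we claim that $b\notin H:=\operatorname{cl}(\operatorname{conv}N+\Lambda)$.

Suppose that $b\in H$. Then there are convex combinations $y_k=\sum_i\lambda_{ki}y_{ki}$ of points of $N$ with $\rho(y_k,b)\to0$. By Lemma 3, choose $z_{ki}\in E$ with $\rho(z_{ki},y_{ki})<\min\{1/k,\varepsilon/2\}$, and put $z_k=\sum_i\lambda_{ki}z_{ki}\in C$. Then $\rho(z_k,b)\to0$. Since $b$ is stable, Lemma 2(iii) gives $z_k\rightharpoonup b$.

For large $k$ we thus have $g(z_k)<\inf_Eg+\beta/2$, so the indices $i$ with $z_{ki}\in E_0$ carry total weight at least $1/2$. For these indices,
$$\rho(b,y_{ki})\le\|b-z_{ki}\|+\rho(z_{ki},y_{ki})<\varepsilon,$$
and therefore $y_{ki}\notin S$. It follows that $\varphi(y_k)\ge m+\alpha/2$. But (1) gives $\limsup\varphi(y_k)\le\varphi(b)<m+\alpha/2$. This proves the claim.

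Choose $\psi\in Y^*$ with $\psi(b)<\inf_H\psi$. Since $H+\Lambda\subset H$, we have $\psi\in\Lambda^*$. The lower slice $S'=\{y\in C:\psi(y)<\inf_H\psi\}$ contains $b$ and misses $N$. ∎

**Proposition 3.** *Let $Y$ have the RNP, and assume $(\mathrm M_w)$ and (FU). Then every non-empty bounded set $A$ contains a sequence that converges weakly to a minimal point of $C=\overline{\operatorname{conv}}\,A$. In particular, $A$ is $w$-accessible.*

*Proof.* Starting from $C=S(0,1)$, Lemma 4 gives lower slices $S_n=S(\varphi_n,\alpha_n)$ and points $b_n\in S_n$, $n\ge1$, such that
$$S_{n+1}\subset S(\varphi_n,2^{-n}\alpha_n),\qquad\rho(b_n,y)<2^{-n}\quad(y\in S_n).\tag{2}$$
In particular $\rho(b_n,b_{n+1})<2^{-n}$, so $b_n\rightharpoonup b\in C$ by Lemma 2(i). By (2), $\varphi_n(b)\le\inf_C\varphi_n+2^{-n}\alpha_n$.

If $y\in C$ and $y\preceq b$, then $y\in S_n$ for all $n$. Hence $\rho(b,y)\le\liminf\rho(b_n,y)=0$, and $y=b$. Thus $b\in\operatorname{Min}C$.

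It remains to show that $b\in\operatorname{seq}_wA$. Choose a finite convex combination $\sum_i\lambda_{ni}a_{ni}$ of points of $A$ that lies in $S(\varphi_n,2^{-n}\alpha_n)$ and within $2^{-n}$ of $b_{n+1}$. Let $I_n=\{i:a_{ni}\in S_n\}$. The other indices carry total weight less than $2^{-n}$. For $i\in I_n$, (2) gives $p_{ni}\in\Lambda$ with
$$\|a_{ni}-b_n-p_{ni}\|<2^{-n}.\tag{3}$$
The $p_{ni}$ are uniformly bounded, and
$$\sum_{i\in I_n}\lambda_{ni}p_{ni}=b_{n+1}-b_n+O(2^{-n})\rightharpoonup0.$$

Given $\psi\in Y^*$, split this sum in two according to the sign of $\psi(p_{ni})$. By Lemma 2(ii) both parts are weakly null, so
$$\sum_{i\in I_n}\lambda_{ni}|\psi(p_{ni})|\to0.$$
Adding these relations for finitely many $\psi$, we see that every weak neighbourhood of $0$ meets $\{p_{ni}:i\in I_n\}$ for all large $n$.

Hence $0$ lies in the weak closure of the bounded set
$$P=\{p_{ni}+d/n:n\in\mathbb N,\ i\in I_n\}\subset\Lambda\setminus\{0\}.$$
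By (FU), some sequence $p_{n_ki_k}+d/n_k$ is weakly null. Each $I_n$ is finite and $0\notin P$, so $n_k\to\infty$. Now (3) yields $a_{n_ki_k}\rightharpoonup b$. ∎

## 5 Problems without efficient solutions

By a *$\tau$-counterexample* we mean a bounded $\Lambda_\tau$-lsc mapping into $Y$ that is defined on a non-empty norm compact subset of $\ell^2$ and has no $\Lambda_\tau$-efficient solution. On such a subset the strong and weak topologies agree. We regard $\mathbb R$ and $\mathbb R^2$ as subspaces of $\ell^2$.

**Proposition 4.** *If $(\mathrm M_\tau)$ fails, there is a $\tau$-counterexample. If (FU) fails, there is a $w$-counterexample.*

*Proof.* If $(\mathrm M_\tau)$ fails, (F4) gives a bounded decreasing sequence without $\tau$-convergent subsequences. It is not eventually constant, so no term is minimal, and Lemma 1 applies.

Now let (FU) fail. We may assume $(\mathrm M_w)$. By (F1) there is a bounded countable $P\subset\Lambda$ with $0\in\operatorname{cl}_wP$ and $0\notin P':=\operatorname{seq}_wP$. Let $g_1,g_2,\dots$ be norm one functionals separating the points of $Z=\overline{\operatorname{span}}\,P$. The operator $J:Z\to\ell^2$, $Jz=(2^{-i}g_i(z))_i$, is compact and injective.

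In both cases below, $F$ takes values in $\Lambda$ and $0\in\operatorname{cl}_wF(X_\partial)$, so $\mathcal E_w(F)=\{0\}$. It therefore suffices to check that each $L_w(F,x)$ is finite, misses $0$, and has $F(x)$ as a minimal point.

*Case 1: for some $n$, the vector $v=d/n$ satisfies $P'\cap(v-\Lambda)=\emptyset$.* The weakly closed set $v+\Lambda$ misses $0$, so $P_0=P\setminus(v+\Lambda)$ still has $0$ in its weak closure. Let $X_\partial=\operatorname{cl}J(P_0)$. Put $F(Ja)=a$ for $a\in P_0$, and $F=v$ elsewhere.

Apart from $v$, the set $L_w(F,x)$ can contain only the unique $y\in P'$ with $Jy=x$, if there is one. If $x=Ja$ with $a\in P_0$, then $y=a=F(x)$ and $v\not\preceq a$. Otherwise $F(x)=v$ and $y\not\preceq v$.

*Case 2: for every $n$ there is $y_n\in P'$ with $y_n\preceq d/n$.* Lemma 2(ii) gives $y_n\rightharpoonup0$. Choose $a_{nk}\in P$ with $a_{nk}\rightharpoonup y_n$ as $k\to\infty$ and $\|Ja_{nk}-Jy_n\|\le1/n$. If $n_j\to\infty$, then $Ja_{n_jk_j}\to0$. Since $0\notin P'$, such a sequence $\{a_{n_jk_j}\}$ has no weakly convergent subsequence.

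The point $0$ lies in $\operatorname{cl}_w\{a_{mk}:m\ge n,\ k\geq 1\}$ but not in $y_n+\Lambda$. So we can pick $v_n\in\{a_{mk}:m\ge n,\ k\geq1\}$ with $y_n\not\preceq v_n$. Define
$$F\big(\tfrac1n,\tfrac1{nk}\big)=a_{nk},\qquad F\big(\tfrac1n,0\big)=v_n,\qquad F(0,0)=v_1$$
on the compact subset of $\mathbb R^2$ formed by these points. Then $L_w(F,x)=\{v_n,y_n\}$ at $x=(1/n,0)$, and $L_w(F,x)=\{F(x)\}$ elsewhere. ∎

The next obstruction does not depend on the cone. Its proof combines two known devices: the functionals behind Odell's characterization of spaces containing $\ell^1$ (see [17]), and trees in spaces without the PCP (compare [13]).

**Proposition 5.** *If $Y$ contains a copy of $\ell^1$ and fails the PCP, there is a $w$-counterexample.*

*Proof.* *Step 1: the functionals.* Let $\{e_n\}\subset Y$ be equivalent to the unit basis of $\ell^1$, with $\|e_n\|\le1/2$, and let $r_n$ be the Rademacher functions. Since $L^\infty(0,1)$ is injective, there is a bounded operator $R:Y\to L^\infty(0,1)$ with $Re_n=r_n$. Put $f_n(y)=\int_0^1r_n\,Ry$, so that $f_n(e_m)=\delta_{nm}$.

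Weakly convergent sequences in $L^\infty$ converge in the norm of $L^2$. To see this, represent $L^\infty$ as a $C(K)$ space and use dominated convergence. Since $\{r_n\}$ is orthonormal, it follows that
$$f_{n_j}(y_j)\to0\quad\text{whenever }n_j\to\infty\text{ and }\{y_j\}\text{ converges weakly}.\tag{4}$$

*Step 2: the set.* After scaling, $Y$ contains a non-empty bounded set all of whose non-empty relatively weakly open subsets have diameter greater than $10$. Each of its points $c$ lies in the weak closure of its points at distance greater than $5$ from $c$. Repeated use of (F1) gives a non-empty countable subset $C=\{c_1,c_2,\dots\}$ that also has this last property. In particular, no non-empty relatively weakly open subset of $C$ lies in a closed ball of radius $2$. Let $\{z_k\}_{k\ge1}$ be dense in $Z=\overline{\operatorname{span}}(C\cup\{e_n:n\in\mathbb N\})$.

*Step 3: the tree.* Consider finite sequences $t=((i_l,m_l,n_l))_{l=1}^k$ of triples of positive integers with $i_l\le m_l<n_l$. Write $|t|=k$, and put
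$$v_t=\sum_{l=1}^k2^{-l}(e_{n_l}-e_{m_l}),\qquad y_t=c_{i_k}+v_t.$$
For the empty sequence put $v_\emptyset=0$ and $y_\emptyset=c_1$. Note that $\|v_t\|<1$.

We select a tree $\mathcal T$ of such sequences, together with weakly open sets $W_t\ni y_t$. Start with $\emptyset\in\mathcal T$ and $W_\emptyset=Y$. If $t\in\mathcal T$ and $|t|=k-1$, the extension $t'$ of $t$ by $(i,m,n)$ belongs to $\mathcal T$ exactly when
$$y_{t'}\in W_t,\qquad\|y_{t'}-z_k\|>1,\qquad f_n(y_{t'})>2^{-k-1}.$$
In this case put
$$W_{t'}=\{y\in W_t:\|y-z_k\|>1,\ f_n(y)>2^{-k-1}\}.$$
This set is weakly open, because closed balls are weakly closed.

We claim that
$$y_t\in\operatorname{cl}_w\{y_{t'}:t'\in\mathcal T\text{ is an immediate successor of }t\}.\tag{5}$$
Let $V\subset W_t$ be a weakly open set containing $y_t$. By Step 2 there is $i$ with $c_i+v_t\in V$ and $\|c_i-z_k\|>2$. By (4) and (F5) there are $n>m\ge i$ with
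$$|f_n(c_i+v_t)|<2^{-k-1},\qquad c_i+v_t+2^{-k}(e_n-e_m)\in V.$$
The corresponding extension $t'$ belongs to $\mathcal T$, and $y_{t'}\in V$. This proves (5).

*Step 4: no sequence $\{y_{t_j}\}$ with distinct $t_j\in\mathcal T$ converges weakly.* Suppose that $y_{t_j}\rightharpoonup y$. Then $y\in Z$. Call a node *heavy* if infinitely many $t_j$ extend it. The root is heavy.

If a node $t$ of length $k\geq1$ is heavy, then (4) shows that its extensions $t_j$ pass through only finitely many immediate successors of $t$. The same holds for the root. Indeed, otherwise a subsequence would pass through successors with distinct last triples $(i_j,m_j,n_j)$. Then $n_j\to\infty$, while $f_{n_j}(y_{t_j})>2^{-|t|-2}$. Consequently every heavy node has a heavy immediate successor, and there are heavy nodes of every length.

To conclude, we make one additional choice in Step 3. When $t'$ is admitted, take a norm one functional $g$ with $g(y_{t'}-z_k)>1$, and replace $W_{t'}$ by its intersection with $\{y:g(y-z_k)>1\}$ before continuing the construction. The arguments above are unaffected, and now $\|y'-z_k\|\ge1$ on $\operatorname{cl}_wW_{t'}$. The limit $y$ lies in $\operatorname{cl}_wW_t$ for every heavy $t$. Hence $\|y-z_k\|\ge1$ for all $k$, which contradicts the density of $\{z_k\}$ in $Z$.

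*Step 5.* Put $a_t=y_t+2^{-|t|}d$ for $t\in\mathcal T$. This family is bounded and indexed by a countably infinite set. By Step 4, an enumeration of it has no weakly convergent subsequence. By (5), its weak closure contains $a_t-2^{-|t|-1}d$ for every $t$, so no $a_t$ is minimal there. Lemma 1 applies. ∎

The last example shows that the RNP cannot be replaced by the PCP in Proposition 3.

**Example 3.** The James tree space $JT$ consists of functions on the tree of finite $0$–$1$ words, with
$$\|x\|^2=\sup\sum_j\Big(\sum_{t\in I_j}x(t)\Big)^2,$$
where the supremum is over finite families of disjoint segments $I_j$. Its predual $JT_*$, the closed span of the coordinate functionals, has the PCP [3, 6]. The coordinates of each element of $JT_*$ tend to zero. For disjoint finite segments, the indicators satisfy $\|\sum_j\alpha_j\chi_{I_j}\|\le\|\alpha\|_2$ in $JT_*$.

Let $\Sigma$ be the set of words that are empty or end in $1$. Let $Y=JT_*\oplus\ell^2(\Sigma)\oplus\ell^1$ with the sum norm. Applying the definition in one coordinate after another shows that $Y$ has the PCP.

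For $t\in\Sigma$, let $b_t$ be the indicator of the segment $[\emptyset,t]$, let $h_t$ be the unit vector of $\ell^2(\Sigma)$, and let $t_k=t0^k1$ for $k\ge1$. Let $\{u_k\}$ enumerate the differences $e_n-e_m$, $n>m$, of the unit vectors of $\ell^1$. Fix $\varepsilon_t>0$ with $\sum\varepsilon_t^2\le1$, and put
$$m_t=(b_t,h_t,0),\qquad a_{tk}=(b_t,h_t+h_{t_k},\varepsilon_tu_k),\qquad p_{tk}=a_{tk}-m_{t_k}=(b_t-b_{t_k},h_t,\varepsilon_tu_k).$$
Let $\Lambda$ be the closed convex cone generated by the $p_{tk}$, and let $\pi$ be the projection onto $\ell^2(\Sigma)$.

For any word in the segment $(t,t_k]$, its longest proper initial part in $\Sigma$ is $t$. So these segments are disjoint for different $t$. Hence $\|\sum_t\alpha_tp_{t,k(t)}\|\le4\|\alpha\|_2$ for all finitely supported $\alpha$ and all choices of $k(t)$. For $\psi\in Y^*$, the numbers $\sigma_t=\sup_k|\psi(p_{tk})|$ therefore satisfy $\|\sigma\|_2\le4\|\psi\|$. Checking on positive combinations of the $p_{tk}$ and passing to the closure, we get
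$$\pi y\ge0,\qquad|\psi(y)|\le\langle\sigma,\pi y\rangle,\qquad\|y\|\le4\|\pi y\|\qquad(y\in\Lambda).$$
Thus $\Lambda$ is pointed, and it inherits $(\mathrm M_s)$ and (FU) from the positive cone of $\ell^2(\Sigma)$.

By (F5), $m_t\in\operatorname{cl}_w\{a_{tk}:k\ge1\}$. Since $a_{tk}-m_{t_k}\in\Lambda\setminus\{0\}$, no $a_{tk}$ is minimal in the weak closure of the family.

No sequence of $a_{tk}$ with distinct indices converges weakly. If $t$ is constant along a subsequence, this follows from the Schur property of $\ell^1$. Otherwise a subsequence of the first components converges coordinatewise to the indicator of an infinite branch, which is not in $JT_*$. So Lemma 1 gives a $w$-counterexample.

## 6 Existence theorems for $\Lambda_\tau$-efficient solutions

**Theorem 1.** *Let $X_\partial$ be a non-empty sequentially compact space, and let $F:X_\partial\to Y$ be efficiently $\tau$-closed. If $\tau=w$, let $F$ be bounded. Then $\operatorname{Sol}_\tau(X_\partial;F;\Lambda)\ne\emptyset$ in each of the following cases.*

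*(a) $\tau=s$, and all decreasing sequences in some section of $\operatorname{cl}F(X_\partial)$ converge. This holds if $F$ is bounded and $(\mathrm M_s)$ is satisfied, or if $F$ is bounded below and $\Lambda$ has the D-property for the norm.*

*(b) $\tau=w$, the image contains no sequence equivalent to the unit basis of $\ell^1$, and all decreasing sequences in some section of $\operatorname{cl}_wF(X_\partial)$ converge weakly.*

*(c) $\tau=w$, $Y$ has the RNP, and $(\mathrm M_w)$ and (FU) hold.*

*(d) $\tau=w$, $Y$ has the PCP, and $\Lambda$ has a bounded base.*

*Proof.* By Propositions 1–3, $F(X_\partial)$ is $\tau$-accessible. So some sequence $\{F(x_k)\}$ is $\tau$-convergent to a point $\xi\in\mathcal E_\tau(F)$. After passing to a subsequence, $x_k\to x\in X_\partial$. Then $\xi\in L_\tau(F,x)\cap\mathcal E_\tau(F)$, and (L1) gives $F(x)\in\mathcal E_\tau(F)$. ∎

**Remark 3.** Theorem 1 contains Theorems 2 and 3 of [12] in their literal reading. If there were no solution, the image would be relatively $\tau$-compact by Remark 1. By (F4), case (a) or (b) would then apply. Neither the D-property nor reflexivity is used.

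**Remark 4.** The proof gives more for mappings with closed epigraph. In case (c), if $\operatorname{epi}F$ is sequentially closed in $X_\partial\times(Y,w)$, then some value of $F$ is minimal in $\overline{\operatorname{conv}}\,F(X_\partial)$. In case (d), the values $F(x_k)$ can be chosen to converge in norm. Hence (L1) may there be replaced by sequential closedness of $\operatorname{epi}F$ for the norm of $Y$, and the solution is still $\Lambda_w$-efficient.

We say that $(Y,\Lambda)$ has the *$\tau$-existence property* if every bounded efficiently $\tau$-closed mapping from a non-empty sequentially compact space into $Y$ has a $\Lambda_\tau$-efficient solution.

**Theorem 2.** *Let $\Lambda\ne\{0\}$ be a closed convex pointed cone in a real Banach space $Y$.*

*(i) The $s$-existence property is equivalent to $(\mathrm M_s)$.*

*(ii) The $w$-existence property implies $(\mathrm M_w)$ and (FU). It also implies that $Y$ has the PCP or contains no copy of $\ell^1$.*

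*(iii) If $Y$ contains no copy of $\ell^1$, the $w$-existence property is equivalent to $(\mathrm M_w)$.*

*(iv) If $Y$ has the RNP, the $w$-existence property is equivalent to $(\mathrm M_w)$ together with (FU).*

*(v) If $\Lambda$ has a bounded base, the $w$-existence property holds if and only if $Y$ has the PCP or contains no copy of $\ell^1$.*

*All five statements remain true if solvability is required only for bounded $\Lambda_\tau$-lsc mappings on non-empty norm compact subsets of $\ell^2$.*

*Proof.* Propositions 4 and 5 give every necessity statement, already for the smaller class of mappings. Sufficiency in (i), (iii) and (iv) follows from cases (a), (b) and (c) of Theorem 1, respectively. In (v) it follows from cases (b) and (d), since a bounded base implies $(\mathrm M_w)$. ∎

**Corollary 1.** *(i) A reflexive space has the $w$-existence property for every cone $\Lambda$.*

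*(ii) The spaces $c_0$ and $\ell^1$ have it for every $\Lambda$ with a bounded base. The spaces $c_0\oplus\ell^1$, $L^1(0,1)$, $C[0,1]$ and $\ell^\infty$ have it for no $\Lambda\ne\{0\}$.*

*(iii) For $1\le p,q<\infty$, the space $\ell^p(\ell^q)$ with its natural cone has it if and only if $p>1$ or $q=1$.*

*Proof.* Statement (i) follows from (F4) and Theorem 2(iii). For (ii), recall that $c_0$ contains no copy of $\ell^1$ and that $\ell^1$ has the RNP. The other four spaces contain $\ell^1$ and fail the PCP.

In (iii) the space has the RNP, and $(\mathrm M_s)$ holds by monotone convergence. So only (FU) is in question. It holds for $p,q>1$ by reflexivity, and for $p=q=1$ because the cone has a bounded base.

Let $p>1=q$. On the cone, the norm of each block agrees with a continuous linear functional. Hence a bounded $P\subset\Lambda$ with $0\in\operatorname{cl}_wP$ contains a sequence whose blocks tend to $0$ in norm. This sequence is weakly null, since $p>1$.

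Let $p=1<q$, and let $e_{nk}$ be the $k$-th unit vector of the $n$-th block. The set $\{e_{1n}+e_{nk}:n\ge2,\ k\ge1\}$ has $0$ in its weak closure, as one sees by letting $k\to\infty$ and then $n\to\infty$. A weakly null sequence in this set would have a subsequence with distinct indices $n_j$. The bounded functional $\sum_je^*_{n_jk_j}$ equals $1$ along that subsequence, so (FU) fails. ∎

**Remark 5.** Theorem 2 gives no complete answer when $Y$ contains $\ell^1$ and has the PCP but not the RNP, and $\Lambda$ has no bounded base. Example 3 shows that the necessary conditions of Theorem 2(ii) are not always sufficient in this case.
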